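# Alternating Heuristics for Multiple-Instance SVMs Can Visit Every Witness Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex support vector machines (SVMs) for multiple-instance (MI) data are trained by alternately fitting an SVM and choosing a witness in each positive bag. We study three such heuristics, msMIL, MI-SVM and mi-SVM, with the linear kernel and exact arithmetic. Given a circuit for any local search that changes one coordinate per step, we construct a polynomial-size dataset, with polynomially bounded integer features, on which all three perform that search step for step. It follows that (i) with $m$ positive bags of size $r$ and polynomially many singleton bags, they can visit all $r^m$ witness selections, labeling every instance negative until the last one; (ii) on these data the msMIL objective has a single local minimum, yet $R$ restarts from uniformly random witnesses, of $T$ iterations each, reach it with probability at most $RT/r^m$; and (iii) already for bags of size at most two, finding a stable witness selection is PLS-complete, and deciding whether training ends with a consistent hyperplane is PSPACE-complete.

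## 1. Introduction

An assay can show that a molecule binds to a target without showing which of its shapes is responsible. The multiple-instance (MI) framework (Dietterich et al., 1997) models this by labeling *bags* of instances. A bag is positive exactly when it contains a positive instance, called a *witness*. If the witnesses were known, a standard SVM could be trained on them.

A preliminary study of MI SVMs (Anonymous, n.d.; see also Doran & Ray, 2014) shows that, unless P = NP, no efficiently solvable convex program is both sound and complete. These two properties say that the zero-slack solutions are exactly the consistent hyperplanes. The usual response is to give up convexity and alternate between training an SVM and reselecting witnesses. MI-SVM and mi-SVM (Andrews et al., 2003) work this way, as does the msMIL algorithm introduced in that study. Its experiments find that the non-convex methods often lose to convex ones and that random restarts do not reliably help. Local optima and over-fitting are suggested as explanations.

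The known hardness results, including that of Kundakcioglu et al. (2010), concern global solutions. They leave open whether the alternation at least reaches a local solution quickly, and whether it works well when there are no spurious local minima. Earlier analyses establish finite termination or convergence (Yuille & Rangarajan, 2003; Mangasarian & Wild, 2008; Sriperumbudur & Lanckriet, 2009), or study related iterations under a probabilistic model (Levien, 2026). We know of no earlier superpolynomial bound on the number of iterations of these three heuristics.

Below, we answer both questions negatively for the linear kernel with exact arithmetic. The heuristics can be made to carry out any efficiently computable local search that switches one witness at a time. In particular, the trivial upper bound on the number of selections visited is attained exactly.

## 2. Complexity of Alternating MI Heuristics

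Write $f(x)=\langle w,x\rangle+b$ and $(t)_+=\max(t,0)$. A hyperplane is *consistent* if $f\le-1$ throughout every negative bag and $f\ge1$ somewhere in every positive bag. All negative bags in our constructions are singletons, and some are repeated.

**Definition 1.** *A* weighting *$p$ assigns a number $p_{kl}\in[0,1]$ to each instance $x_{kl}$ of each positive bag $B_k$, with weight $1$ on singleton bags. Its* subproblem *is to minimize*
$$F_p(w,b)=\tfrac12\|w\|^2+C\sum_{x\text{ negative}}(1+f(x))_+ +C\sum_{k,l}p_{kl}\,(1-f(x_{kl}))_+ .$$
*A* selection *$s$ puts weight $1$ on one instance $s_k$ of each positive bag and $0$ on the others. The* msMIL objective *is $F=\min_sF_s$.*

The *slack* of $x_{kl}$ is $(1-f(x_{kl}))_+$. Each heuristic repeats its update until the weighting stops changing.

- **msMIL** minimizes $F_p$. It then divides weight $1$ equally among the instances of least slack in each bag.
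- **MI-SVM** uses weights summing to $1$ in each bag. It trains an SVM with $B_k$ replaced by $\sum_lp_{kl}x_{kl}$, then selects the highest-scoring instance of each bag.
- **mi-SVM** uses weights in $\{0,1\}$ and treats instances of weight $0$ as additional negatives. It relabels instances by the sign of $f$, and selects the highest-scoring instance of any bag left without a positive.

**Definition 2.** *Let $d_k=\sum_lp_{kl}-\max_lp_{kl}$. A weighting is* diffuse *if $\sum_{k\ne i}d_k\ge\frac12$ for every bag $i$.*

The *default starts* are instance labeling ($p\equiv1$) for msMIL and mi-SVM, and bag centroids ($p_{kl}=1/|B_k|$) for MI-SVM. Both are diffuse once two positive bags have more than one instance.

**Definition 3.** *Let $m,r\ge2$ and $S=\{0,\dots,r-1\}^m$. A* descent rule *consists of maps $N:S\to S$ and $\Phi:S\to\mathbb Z_{\ge0}$ such that, whenever $N(s)\ne s$, the two differ in exactly one coordinate and $\Phi(N(s))<\Phi(s)$. It has* size *$\sigma\ge mr$ if it is given by a Boolean circuit with at most $\sigma$ gates and outputs, with $\Phi$ written in binary.*

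**Theorem 1.** *Suppose we are given a descent rule of size $\sigma$, a start $s^0\in S$, and optionally a target $s^*$ with $N(s^*)=s^*$. In time $\mathrm{poly}(\sigma)$ one can construct a dataset with $m$ positive bags of size $r$, one positive singleton, and $\mathrm{poly}(\sigma)$ negative singletons, whose features are integers of magnitude $\mathrm{poly}(\sigma)$. For every $C\in[1/\sigma,\sigma]$ and each of the three heuristics, with the linear kernel and exact arithmetic:*

1. *One iteration takes every selection $s$ to $N(s)$, and every diffuse weighting to $s^0$. In each case the fitted hyperplane is unique and the update has no ties.*
2. *The hyperplane fitted at the target $s^*$ is consistent and minimizes $F$ globally.*
3. *The hyperplane fitted at any other selection, or at a diffuse weighting, labels every instance negative.*

Some hypothesis like Definition 3 is necessary. Without ties, every change of selection by msMIL strictly lowers $\min F_s$, which is computable in polynomial time (Kozlov et al., 1980). Theorem 1 says that updates changing one witness at a time obey no further restriction. We prove it in Section 3 and give its consequences first.

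Exponentially long runs are known for $k$-means (Vattani, 2011), policy iteration (Fearnley, 2010) and SVM regularization paths (Gärtner et al., 2012). Here the run can exhaust the search space.

**Corollary 1.** *For all $m,r\ge2$ there is a consistent dataset of size $\mathrm{poly}(m,r)$, as in Theorem 1, on which $F$ has exactly one local minimum and each heuristic visits all $r^m$ selections from its default start. Every fitted hyperplane except the last labels all instances negative.*

*Proof.* We use the modular Gray code. Write $t\in\{0,\dots,r^m-1\}$ in base $r$ as $t_1\cdots t_m$, put $t_0=0$, and let $s(t)_i=t_i-t_{i-1}\bmod r$. Prefix sums invert this map. Incrementing $t$ adds $1$ modulo $r$ to each digit of a suffix, so it changes exactly one coordinate of $s(t)$.

Take $s^0=s(0)$, $s^*=s(r^m-1)$ and $\Phi(s(t))=r^m-1-t$. Let $N$ fix $s^*$ and send every other $s(t)$ to $s(t+1)$. Theorem 1 gives the claimed run.

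At a local minimum of $F$, choose $s$ with $F_s=F$ at that point. Since $F\le F_s$ everywhere, the point is a local minimum of the convex function $F_s$, and hence its unique minimizer. The selection $s$ has least slack there, so $N(s)=s$ and $s=s^*$. ∎

Call $s$ *stable* if, at some minimizer of $F_s$, each selected instance has least slack in its bag.

**Corollary 2.** *Finding a stable selection for the linear kernel is* PLS*-complete, even with $C=1$, bags of size at most two, and polynomially bounded integer features.*

*Proof.* For membership, use the cost $\min F_s$, a rational number of polynomial length. If $s$ does not have least slack at the computed minimizer, reselecting by least slack strictly lowers this cost.

For hardness, we use the PLS-complete problem FLIP (Johnson et al., 1988). It gives a circuit $\Phi$ on $\{0,1\}^m$ and asks for an input whose value no single bit flip lowers. Let $N$ make the first improving flip, if there is one, and apply Theorem 1 without a target. The stable selections are exactly the solutions of FLIP. ∎

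Predicting the outcome of local search is PSPACE-complete in general (Papadimitriou et al., 1990) and for $k$-means (Roughgarden & Wang, 2016). Theorem 1 carries the standard clock argument over to MI training.

**Corollary 3.** *For each of the three heuristics, with the linear kernel, exact arithmetic and any polynomial-time tie-breaking convention, deciding whether the default run ends with a consistent hyperplane is* PSPACE*-complete. This holds under the restrictions of Corollary 2, on datasets promised to be consistent.*

*Proof.* The run can be simulated in polynomial space. For hardness, take a halting machine with $q$-bit configurations, initial configuration $c_0$, and a unique accepting configuration $c_{\rm acc}$. Let its step map fix halting configurations. For a $2q$-bit pair $X=(t,c)$, let $X'=(t-1,\mathrm{step}(c))$ if $t>0$, and $X'=X$ otherwise.

A selection consists of two pairs $X,Y$ and a phase bit. The rule $N$ is as follows.

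- In phase 0, flip the first bit of $Y$ that differs from $X'$. If there is none, enter phase 1 when $t(X)>0$, and halt otherwise.
- In phase 1, flip the first bit of $X$ that differs from $Y$. If there is none, enter phase 0.

With Hamming distance $\mathrm{dist}$, every move lowers
$$\Phi=\begin{cases}(4q+2)\,t(X)+\mathrm{dist}(Y,X')&\text{in phase 0,}\\(4q+2)\,t(Y)+2q+1+\mathrm{dist}(X,Y)&\text{in phase 1.}\end{cases}$$
Start in phase 0 with $X=Y=(2^q-1,c_0)$. Let the target be phase 0 with $X=Y=(0,c_{\rm acc})$. By Theorem 1, the final hyperplane is consistent if the machine accepts, and labels everything negative otherwise. ∎

## 3. Theoretical Analysis of the Heuristics

We now prove Theorem 1. We encode the descent rule in a linear program, turn that program into a projection onto a cone, and make the SVM compute the projection. SVM dual variables cannot exceed $C$, so we must keep the Lagrange multipliers polynomially bounded throughout.

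Three ingredients are borrowed: linear encodings of circuits (Dobkin et al., 1979), unions of polytopes through scaled copies (Balas, 1979), and the stability of linear optima under small quadratic terms (Mangasarian & Meyer, 1979).

Call a weighting *admissible* if it is a selection or is diffuse, and put $N(p)=s^0$ for diffuse $p$. The index $k$ now ranges over the $m$ bags of size $r$. We identify linear forms with their coefficient vectors.

**The polytope.** Every $t\in S$ has a *type* $\tau(t)$. The type is *halt* if $N(t)=t$. It is $(i,j,j')$ if $N$ changes coordinate $i$ of $t$ from $j$ to $j'\ne j$. We say that the type $(i,j,j')$ *moves* bag $i$ and *enters* $(i,j')$.

Build a NAND circuit of size $\mathrm{poly}(\sigma)$ with inputs $\chi_{kl}=[t_k=l]$. It computes the binary digits of $\Phi(t)$ and a bit $o_\tau=[\tau(t)=\tau]$ for each possible type $\tau$. For each $\tau$, introduce a *mass* $\lambda_\tau$ and a separate copy of all wires as real variables. Within that copy, writing $\lambda=\lambda_\tau$, impose
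$$\begin{aligned}
&\lambda\ge0,\qquad 0\le g\le\lambda &&\text{for each wire }g,\\
&\textstyle\sum_l\chi_{kl}=\lambda &&\text{for each }k,\\
&\max(\lambda-g',\lambda-g'')\le g\le2\lambda-g'-g'' &&\text{for each gate }g=\mathrm{NAND}(g',g''),\\
&o_\tau=\lambda,\\
&\chi_{ij}=\lambda &&\text{if }\tau=(i,j,j').
\end{aligned}$$
Add one more mass $\lambda_\circ\ge0$, which has no wires. Write all these constraints as $Az\le0$, with entries in $\{0,\pm1,\pm2\}$. Let $e(z)$ be the sum of all masses, and let
$$P=\{z:Az\le0,\ e(z)=1\}\subseteq[0,1]^D .$$

Let $z^t\in P$ have mass $1$ on copy $\tau(t)$, with the wire values computed from $t$. For diffuse $p$, let $z^p$ be the unique point of $P$ with $\lambda_\circ=1$. Induction over the gates gives the following fact.

(∗) If copy $\tau$ has positive mass and its inputs are $\lambda_\tau$ times the encoding of $t$, then $\tau=\tau(t)$ and the copy equals $\lambda_\tau z^t$.

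Define
$$\mu_{kl}=\sum_{\tau\text{ not entering }(k,l)}(\lambda_\tau-\chi^\tau_{kl}),\qquad
\nu_{kl}=[l=s^0_k]\,\lambda_\circ+\sum_{\tau\text{ entering }(k,l)}\lambda_\tau .$$
Let $\varphi$ be the sum, over all copies, of the wires for $\Phi$ weighted by their place values. Thus $\varphi(z^t)=\Phi(t)$. Put
$$M_p=\tfrac14\lambda_\circ+\sum_{k,l}p_{kl}\mu_{kl},\qquad G_p=\sum_{k,l}p_{kl}\nu_{kl}-2\varphi .$$

Choose a power of two $\Delta=2^{\mathrm{poly}(\sigma)}$ with the following properties.

- It is at least $16\sigma^2$, $D$, and $\|G_p\|_1$ for every weighting $p$.
- The coordinates of each vertex of $P$ have a common denominator at most $\Delta$.
- Let $I$ be any set of rows. If the system $\alpha\ge0$, $A_I^\top\alpha+\theta e=c$ is solvable, then every $(\alpha^0,\theta^0)$ with $\alpha^0\ge0$ lies within $\ell_\infty$ distance $\Delta\|A_I^\top\alpha^0+\theta^0e-c\|_\infty$ of a solution.

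The second property follows from Cramer's rule. The third is Hoffman's (1952) bound, whose constant for an integer matrix is at most the number of variables times the largest absolute subdeterminant (Schrijver, 1986, Theorem 10.5). Hadamard's inequality therefore gives a suitable $\Delta$ in polynomial time.

Set $\eta=\Delta^{-3}$ and $\delta=\Delta^{-5}$, and define
$$v_{kl}=-\mu_{kl}+\eta\nu_{kl},\qquad v_0=-\tfrac14\lambda_\circ-2\eta\varphi,$$
$$v_p=v_0+\sum_{k,l}p_{kl}v_{kl}=-M_p+\eta G_p .$$

**Lemma 1.** *Let $p$ be admissible.*

*(a) For each $k$, the numbers $v_{kl}(z^p)$ are at most $\eta$ and have their unique maximum at $l=N(p)_k$.*

*(b) If $\|\zeta\|_\infty\le\delta$, then $v_p-\zeta=A^\top\alpha+\theta e$, where $\alpha\ge0$ is supported on rows tight at $z^p$ and $\|\alpha\|_\infty,|\theta|\le\sigma+1$.*

*Proof.* For a selection $s$, the value $v_{kl}(z^s)$ is $0$ if $l=s_k$, is $\eta$ if $l=N(s)_k\ne s_k$, and is $-1$ otherwise. For diffuse $p$, we have $v_{kl}(z^p)=\eta[l=s^0_k]$. This proves (a).

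For (b), we establish two claims:

(I) $v_p(z^p)-v_p(z)\ge\eta$ for every vertex $z\ne z^p$ of $P$.

(II) $-M_p=A^\top\alpha^0+\theta^0e$, where $\alpha^0\ge0$ is supported on rows tight at $z^p$ and $\|\alpha^0\|_\infty,|\theta^0|\le\sigma$.

Since $|G_p|\le\Delta$ on $P$ and $\frac1{4\Delta}-2\eta\Delta\ge\eta$, claim (I) holds at any vertex with
$$M_p(z)-M_p(z^p)\ge\tfrac1{4\Delta}.\tag{1}$$

*Suppose $p$ is a selection $s$.* The form $M_s$ is a nonnegative combination of the constraints $\lambda_\circ\ge0$ and $\lambda_\tau-\chi^\tau_{kl}\ge0$, with coefficients at most $1$. It vanishes at $z^s$, which gives (II) with $\theta^0=0$. Every vertex with $M_s>0$ satisfies (1), by the bound on denominators.

Now let $M_s(z)=0$. Then $\lambda_\circ=0$. Consider a copy of positive mass.

- If its type is halt, its inputs encode $s$.
- If its type is $(i,j,j')$, its inputs encode the selection $t$ obtained from $s$ by setting coordinate $i$ to $j$. If $s_i\ne j'$, then $M_s$ contains the term $\lambda_\tau-\chi^\tau_{is_i}$, which forces $t=s$. If $s_i=j'$, then (∗) gives $N(t)=s$.

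By (∗), $z$ is therefore a convex combination of $z^s$ and points $z^t$ with $t\ne s$ and $N(t)=s$. If $z$ is a vertex other than $z^s$, it is one of these $z^t$, and
$$G_s(z^t)=1-2\Phi(t)\le-1-2\Phi(s)=G_s(z^s)-1 .$$
This proves (I).

*Suppose $p$ is diffuse.* Let $\pi_k=\max_lp_{kl}$. In a copy that does not move bag $k$, that bag contributes to $M_p$ the amount
$$\sum_lp_{kl}(\lambda-\chi_{kl})=d_k\lambda+\sum_l(\pi_k-p_{kl})\chi_{kl}+\pi_k\Big(\lambda-\sum_l\chi_{kl}\Big).$$
A moved bag $i$ contributes a nonnegative combination of the forms $\lambda-\chi_{il}$. In each copy, the values $d_k$ of the unmoved bags sum to at least $\frac12$.

Hence $M_p-\frac14e$ is a nonnegative combination of the constraints on the copies. Its coefficients are at most $\sigma$, and each constraint $\lambda_\tau\ge0$ has coefficient at least $\frac14$. All these constraints are tight at $z^p$, which gives (II) with $\theta^0=-\frac14$. Moreover, $M_p(z)-M_p(z^p)\ge\frac14(1-\lambda_\circ)$ on $P$. Every other vertex thus satisfies (1), proving (I).

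In both cases, $\zeta$ changes the difference between two points of $P$ by at most $D\delta<\eta$. By (I), $z^p$ maximizes $v_p-\zeta$ over $P$. Linear programming duality then gives a representation of the form in (b), so far without the size bound. The pair from (II) solves the same equations up to a residual of at most $\eta\Delta+\delta\le1/\Delta$. Hoffman's bound supplies an exact solution within distance $1$ of that pair. ∎

**The cone.** A *system* consists of vectors $u_0,u_{kl}$ and *rows* $a_1,\dots,a_J$ in a common space. Write $u_p=u_0+\sum_{k,l}p_{kl}u_{kl}$.

**Definition 4.** *A vector $y$ is a $K$-certificate for $p$ if there are multipliers $\alpha_q\ge0$ such that:*

*(C1) $u_p-y=\sum_q\alpha_qa_q$ and $\sum_q\alpha_q\le K$;*

*(C2) $\langle a_q,y\rangle\le0$ for all $q$, with equality when $\alpha_q>0$;*

*(C3) $\langle u_0,y\rangle<1/\sigma$, and for each $k$ the numbers $\langle u_{kl},y\rangle$ are negative and have their unique maximum at $l=N(p)_k$.*

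The first two conditions imply that $y$ is the projection of $u_p$ onto the cone defined by the rows.

**Lemma 2.** *One can construct in polynomial time a system with entries in $\{0,\pm1,\pm2\}$ in which every admissible weighting has a $K$-certificate, with $K=\mathrm{poly}(\sigma)$.*

*Proof.* We first allow fractional entries. Add one coordinate and set
$$u_{kl}=(v_{kl},-\delta),\qquad u_0=(v_0,(mr+1)\delta).$$
The rows are $\pm(e,-\delta)$ and $(a,0)$ for each row $a$ of $A$. Then $u_p=(v_p,c_p\delta)$, where $c_p=mr+1-\sum p_{kl}\in[1,\sigma+1]$. Put
$$y=h\,(\delta z^p,1),\qquad h=\frac{\delta\,(c_p+v_p(z^p))}{1+\delta^2\|z^p\|^2}.$$
Since $|v_p(z^p)|\le\frac14+\eta\Delta\le\frac12$, we have $0<h\le1$.

Apply Lemma 1(b) with $\zeta=h\delta z^p$. Evaluating its identity at $z^p$ gives $\theta=v_p(z^p)-h\delta\|z^p\|^2$. By the definition of $h$, this means $c_p\delta-h=-\theta\delta$. Therefore
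$$u_p-y=(A^\top\alpha,0)+\theta\,(e,-\delta),$$
which is (C1) with a polynomial bound. Condition (C2) holds because $z^p\in P$ and $\alpha$ is supported on tight rows. Finally,
$$\langle u_{kl},y\rangle=h\delta\,(v_{kl}(z^p)-1),\qquad \langle u_0,y\rangle\le\delta(\sigma+1)<1/\sigma,$$
so (C3) follows from Lemma 1(a).

We now remove the fractions. Every entry of the system is a multiple of $\delta=2^{-L}$ and has magnitude at most $2$. Replace each coordinate $c$ by coordinates $(c,0),\dots,(c,L)$. Replace each vector or row $u$ by its signed binary digits $\hat u$, with entries in $\{0,\pm1,\pm2\}$, so that $u_c=\sum_i2^{-i}\hat u_{c,i}$.

Define $(Ey)_{c,i}=2^{-i}y_c$. Then $E^\top\hat u=u$ and $E^\top E=\rho I$, where $\rho=\sum_{i=0}^L4^{-i}\ge1$. With $\epsilon$ denoting standard basis vectors, the kernel of $E^\top$ has the basis
$$\kappa_{c,i}=2\epsilon_{c,i}-\epsilon_{c,i-1}\qquad(1\le i\le L).$$
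Add all $\pm\kappa_{c,i}$ as rows, and put $\hat y=Ey/\rho$. The new rows are orthogonal to $\hat y$, and $\langle\hat u,\hat y\rangle=\langle u,y\rangle/\rho$. Thus (C2) and (C3) persist.

For (C1), consider the residual
$$\xi=\hat u_0+\sum p_{kl}\hat u_{kl}-\hat y-\sum\alpha_q\hat a_q .$$
Its entries are polynomially bounded and $E^\top\xi=0$, so $\xi=\sum\beta_{c,i}\kappa_{c,i}$ for some coefficients $\beta$. Comparing coordinates gives $2\beta_{c,i}=\xi_{c,i}+\beta_{c,i+1}$ for $1\le i\le L$, where $\beta_{c,L+1}=0$. Downward induction yields $|\beta_{c,i}|\le\|\xi\|_\infty$. There are polynomially many new rows, so the total multiplier remains polynomial. ∎

**The dataset.** If a target $s^*$ is supplied, let $n$ be the dimension in Lemma 2, put $Q=8n\sigma$, and append a coordinate $\omega$. Its value is $Q$ in $u_0$ and in each $u_{ks^*_k}$, is $-2(m+1)Q$ in every other $u_{kl}$, and is $0$ in the existing rows. Add the row $-\epsilon_\omega$.

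Every admissible $p\ne s^*$ puts total weight at least $\frac12$ outside $s^*$. For diffuse $p$, this is because bag $k$ has weight at least $d_k$ outside $s^*_k$. Hence the $\omega$-coordinate of $u_p$ is nonpositive, and it is polynomially bounded. The new row absorbs it, so the old certificate, extended by zero, remains valid with a larger polynomial $K$. We take $K$ to be a positive integer.

With or without a target, the dataset consists of:

- the positive bags $B_k=\{u_{k0},\dots,u_{k,r-1}\}$ and the positive singleton $\{u_0\}$;
- a negative singleton $\{Ka_q\}$ for each row;
- $\sigma+2$ negative singletons $\{0\}$.

Its size and its features are polynomially bounded, and it does not depend on $C$.

**msMIL.** Let $p$ be admissible and not the target, with certificate $y$. We claim that $(w,b)=(Cy,-1)$ is the unique minimizer of $F_p$.

By (C2), every negative instance has score at most $-1$. By (C3) and $C\le\sigma$, we have $f(u_{kl})<-1$ and $f(u_0)<0$. Thus every instance is labeled negative, and every instance of a positive bag has positive slack.

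Assign dual variables $C$ to $u_0$, $Cp_{kl}$ to $u_{kl}$, and $C\alpha_q/K$ to $Ka_q$. To each negative zero assign
$$\frac{C}{\sigma+2}\Big(1+\sum p_{kl}-\frac1K\sum\alpha_q\Big)\in(0,C).$$
These satisfy the optimality conditions of the weighted SVM:

- The positive and negative dual variables have equal sums.
- The signed combination of the instances is $Cu_p-C\sum\alpha_qa_q=w$, by (C1).
- Each instance with positive slack has its dual variable at its upper bound.
- Each negative dual variable lies in $[0,C]$, and is nonzero only at score $-1$, by (C2).

Strict convexity in $w$ makes $w$ unique. The dual variables of the zeros lie strictly between their bounds, so every minimizer has $b=f(0)=-1$. By (C3), the unique instance of least slack in $B_k$ is $N(p)_k$.

**MI-SVM.** Near $(Cy,-1)$, all hinge terms for positive bags are linear. The MI-SVM subproblem therefore agrees with $F_p$ in a neighborhood of that point. By convexity it has the same unique minimizer, and by (C3) it selects $N(p)$.

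**mi-SVM.** This subproblem adds nonnegative terms $C(1+f(u_{kl}))_+$ to $F_p$. They vanish at $(Cy,-1)$, so the minimizer is unchanged. All scores are negative, so mi-SVM selects the highest-scoring instance of each bag. This again gives $N(p)$.

**The target.** It remains to treat $p=s^*$. The hyperplane $w=(2/Q)\epsilon_\omega$, $b=-1$ has zero slack on the selected and negative instances. The hard-margin SVM for these instances thus has $0<\|w\|\le2/Q$. Its dual variables sum to $\|w\|^2\le4/Q^2<C$, so it also minimizes $F_{s^*}$. Some dual variable lies in $(0,C)$, which gives uniqueness as before. This minimizer is consistent.

The negative zeros force $b\le-1$. In any instance of a positive bag, the coordinates other than $\omega$ contribute at most $(2/Q)\cdot2\sqrt n\le\frac12$ to the score in absolute value. So $f(u_0)\ge1$ implies $Qw_\omega\ge\frac32$, and every unselected instance has score at most
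$$-1+\tfrac12-3(m+1)<-1 .$$
The extra mi-SVM terms therefore vanish, and all three heuristics keep $s^*$ without ties.

Finally, $\min F_{s^*}\le2/Q^2<C$. For any other selection $s$, the minimizer has $f(u_0)<0$, so $\min F_s>C$. Hence $s^*$ gives the global minimum of $F$. This completes the proof of Theorem 1. ∎

## 4. Implications for Empirical Evaluation

The study that introduced msMIL uses 15 restarts, at most 50 iterations per run, a stopping tolerance, and a grid search over $C$. We consider these safeguards on the datasets of Corollary 1.

**Effect of Random Restarts.** These datasets have no spurious local minima, and the single feature $\omega$ classifies every bag correctly. Even so, the success bound for restarts is the same as for $RT$ blind guesses.

**Proposition 1.** *On the dataset of Corollary 1, run any of the three heuristics $R$ times from uniformly random selections, solving at most $T$ subproblems per run. With probability at least $1-RT/r^m$, every fitted hyperplane labels all instances negative.*

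*Proof.* A run from $s(t)$ solves the subproblem for $s^*$ at iteration $r^m-t$, and $t$ is uniform. Each run therefore gets there with probability at most $T/r^m$. Apply a union bound and Theorem 1(3). ∎

Two other kinds of restart almost always return to the beginning of the path. A uniformly random nonempty set of positive labels has $d_k\ge1$ with probability at least $\frac13$. Uniformly random convex weights have $d_k\ge\frac14$ with probability $1-r4^{1-r}\ge\frac12$. Three such bags make a weighting diffuse. With independent bags, either restart is thus sent to $s^0$ with probability $1-2^{-\Omega(m)}$.

Proposition 1 does not cover starts that depend on the features. For those, Corollary 2 gives a conditional bound. If a polynomial-time choice of initial selection always led to termination in polynomially many iterations, every PLS problem could be solved in polynomial time.

**Effect of Regularization.** One dataset works for all $C\in[1/\sigma,\sigma]$. Enlarging $\sigma$ covers any fixed grid, so a grid search does not change the run.

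**Effect of Stopping Rules.** The objective along the run is polynomially bounded, so most of its decreases are exponentially small. A fixed tolerance will therefore stop a long run early. By Theorem 1(3), a run stopped anywhere before $s^*$ misclassifies every positive training bag.

## 5. Conclusion

Giving up convexity and global optimality does not make MI SVM training tractable in the worst case. With the linear kernel and exact arithmetic, msMIL, MI-SVM and mi-SVM can simulate every descent rule on data with small integer features. They can visit every witness selection, and random restarts can fail even when the msMIL objective has one local minimum. With bags of size two, finding a stable selection is PLS-complete and predicting the result of training is PSPACE-complete. Our construction relies on exponentially small differences between scores, and we leave open whether random perturbation of the features restores a polynomial bound on the number of iterations.

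## References

Andrews, S., Tsochantaridis, I., and Hofmann, T. Support vector machines for multiple-instance learning. In *NIPS 15*, 2003.

Anonymous. A theoretical and empirical analysis of support vector machine methods for multiple-instance classification. Preliminary manuscript submitted to ICML, n.d.

Balas, E. Disjunctive programming. *Annals of Discrete Mathematics*, 5, 1979.

Dietterich, T. G., Lathrop, R. H., and Lozano-Pérez, T. Solving the multiple instance problem with axis-parallel rectangles. *Artificial Intelligence*, 89, 1997.

Dobkin, D., Lipton, R. J., and Reiss, S. Linear programming is log-space hard for P. *Information Processing Letters*, 8, 1979.

Doran, G. and Ray, S. A theoretical and empirical analysis of support vector machine methods for multiple-instance classification. *Machine Learning*, 97, 2014.

Fearnley, J. Exponential lower bounds for policy iteration. In *ICALP*, 2010.

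Gärtner, B., Jaggi, M., and Maria, C. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3, 2012.

Hoffman, A. J. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

Johnson, D. S., Papadimitriou, C. H., and Yannakakis, M. How easy is local search? *Journal of Computer and System Sciences*, 37, 1988.

Kozlov, M. K., Tarasov, S. P., and Khachiyan, L. G. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20, 1980.

Kundakcioglu, O., Seref, O., and Pardalos, P. Multiple instance learning via margin maximization. *Applied Numerical Mathematics*, 60, 2010.

Levien, E. EM-based iterations for multiple instance learning on a query-value model. arXiv:2607.17404, 2026.

Mangasarian, O. L. and Meyer, R. R. Nonlinear perturbation of linear programs. *SIAM Journal on Control and Optimization*, 17, 1979.

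Mangasarian, O. L. and Wild, E. W. Multiple instance classification via successive linear programming. *Journal of Optimization Theory and Applications*, 137, 2008.

Papadimitriou, C. H., Schäffer, A. A., and Yannakakis, M. On the complexity of local search. In *STOC*, 1990.

Roughgarden, T. and Wang, J. R. The complexity of the $k$-means method. In *ESA*, 2016.

Schrijver, A. *Theory of Linear and Integer Programming*. Wiley, 1986.

Sriperumbudur, B. K. and Lanckriet, G. R. G. On the convergence of the concave-convex procedure. In *NIPS 22*, 2009.

Vattani, A. $k$-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry*, 45, 2011.

Yuille, A. L. and Rangarajan, A. The concave-convex procedure. *Neural Computation*, 15, 2003.
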